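# Microscopic comparison of centered and non-centered sample covariance matrices in the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ and $\mathbf S$ be the sample covariance matrices, with and without empirical centering, of $n$ observations $T_n^{1/2}X_j\in\mathbb R^p$. The entries of the $X_j$ are i.i.d. and real, with mean zero, variance one and finite fourth moment. The matrices $T_n$ are bounded with convergent spectral distribution, and $p/n\to c\in(0,\infty)$. We work at fixed points where the limiting spectral density is positive. It is proved that the coordinates of the sample mean along the nearby eigenvectors of $\mathbf S$ are asymptotically independent Gaussians, independent of the eigenvalues. The two spectra converge jointly to two consecutive levels of the $\beta=1$ bead process, with explicit eigenvector overlaps, and the limit is the same as for the deletion of one observation. Consequently, the differences of the two eigenvalue counting functions at distinct bulk points converge to independent Bernoulli variables.

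*MSC:* 60B20; 60F05; 62H10

*Keywords:* Sample covariance matrix; Sample mean; Substitution principle; Bead process; Eigenvectors

## 1. Introduction

Let $X_{ij}$, $i,j\ge1$, be i.i.d. real random variables with mean zero and variance one. Put $X_j=(X_{1j},\dots,X_{pj})^T$ and $s_j=T^{1/2}X_j$, where $T=T_n$ is a non-random, symmetric, non-negative definite $p\times p$ matrix. With $\bar s=n^{-1}\sum_{j\le n}s_j$, consider
$$\mathbf S=\frac1n\sum_{j=1}^ns_js_j^T,\qquad \mathcal S=\frac1n\sum_{j=1}^n(s_j-\bar s)(s_j-\bar s)^T=\mathbf S-\bar s\bar s^T.$$
Statisticians use $\mathcal S$, whereas most of random matrix theory concerns $\mathbf S$. Pan [20] asked how the eigenvalues and eigenvectors of the two matrices compare. This paper answers the question in the bulk, for individual eigenvalues and eigenvectors.

First, let $F^A$ denote the empirical spectral distribution of $A$. By interlacing,
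$$D_n(x):=p\big(F^{\mathcal S}(x)-F^{\mathbf S}(x)\big)\in\{0,1\}.\tag{1.1}$$
If $p/n\to c$ and $F^{T_n}\to H$, the common limit of the two distributions is described by the solution $\underline m(z)\in\mathbb C^+$ of
$$z=-\frac1{\underline m}+c\int\frac{t\,dH(t)}{1+t\underline m},\qquad z\in\mathbb C^+.\tag{1.2}$$
This function extends continuously to real $x\ne0$ [23]. Set
$$\rho(x)=\frac1\pi\Im\underline m(x),\qquad \xi(x)=1-\frac1\pi\arg\big(x\underline m(x)\big)\in[0,1].$$
The *bulk* is the open set $\{x>0:\rho(x)>0\}$.

Secondly, Pan [20] discovered that centering changes the mean in the central limit theorem of Bai and Silverstein [3]. With the present convention for sign and branch, $\operatorname{tr}f(\mathbf S)-\operatorname{tr}f(\mathcal S)\to\int f'\xi\,dx$ for analytic $f$. Zheng, Bai and Yao [29] recast this as a substitution principle: $n$ should be replaced by $n-1$. Related second-order results for smooth statistics are in [10, 21]. Pan also showed that averaged eigenvector statistics are unaffected. He conjectured that the same pattern persists for other statistics, naming the normalized spectral distribution function.

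Thirdly, on finer scales, the extreme principal components of $\mathcal S$ are treated in [5]. Anisotropic local laws [16, 18] control $\bar s^T(\mathbf S-z)^{-1}\bar s$ for $\Im z\ge n^{-1+\tau}$. But centering moves a bulk eigenvalue by less than one spacing, and $D_n(x)$ depends on this quadratic form at the real point $x$. These results therefore determine neither the displacement nor $D_n(x)$.

To describe the limit, let $(x_k)_{k\in\mathbb Z}$ be the $\mathrm{Sine}_1$ process (the bulk limit of the Gaussian orthogonal ensemble) with intensity one, labelled increasingly with $x_0\le0<x_1$. Let $(g_k)$ be i.i.d. $N(0,1)$ and independent of it. For a bulk point $E$ put
$$h=\frac{\Re\underline m(E)}{\rho(E)}=-\pi\cot\pi\xi(E),\qquad \Psi(w)=h+\lim_{L\to\infty}\sum_{|l|\le L}\frac{g_l^2}{x_l-w}.\tag{1.3}$$
Let $\tilde x_k$ be the zero of $\Psi$ in $(x_{k-1},x_k)$. The passage from $x$ to $\tilde x$ is one step of the $\beta=1$ bead process of Najnudel and Virág [19].

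Label the eigenvalues $\lambda_k$ of $\mathbf S$ increasingly, with $\lambda_0\le E<\lambda_1$. Let $\tilde\lambda_k$ be the eigenvalue of $\mathcal S$ of the same rank. Let $u_k,\tilde u_k$ be corresponding orthonormal eigenvectors. Eigenbases are always chosen uniformly at random, so eigenvectors carry independent random signs.

**Theorem 1.** *Suppose that*

1. $\mathbb EX_{11}=0$, $\mathbb EX_{11}^2=1$ *and* $\mathbb EX_{11}^4<\infty$;
2. $p/n\to c\in(0,\infty)$;
3. $\sup_n\|T_n\|<\infty$ *and* $F^{T_n}\to H$ *weakly.*

*Let $E$ be a fixed bulk point and $\rho=\rho(E)$. Then, jointly in the sense of finite-dimensional distributions,*
$$\Big(n\rho(\lambda_k-E),\ \sqrt{n/E}\;\bar s^Tu_k,\ n\rho(\tilde\lambda_k-E)\Big)_k\Rightarrow(x_k,g_k,\tilde x_k)_k,\tag{1.4}$$
$$(u_l^T\tilde u_k)^2\Rightarrow\frac{g_l^2(x_l-\tilde x_k)^{-2}}{\sum_jg_j^2(x_j-\tilde x_k)^{-2}}.\tag{1.5}$$
*At finitely many distinct bulk points the convergence is joint and the limits are independent. All of this remains true, with the same limits, when $\mathcal S$ and $\sqrt n\,\bar s$ are replaced by $\mathbf S-n^{-1}s_ns_n^T$ and $s_n$.*

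**Remark 1.** The last sentence is a substitution principle for single eigenvalues and eigenvectors, valid jointly with $\mathbf S$. For Gaussian data it follows from rotation invariance. Here the entries may be discrete and skewed, and $T_n$ need not be diagonal or invertible. Condition (5) of [20, Theorem 1] is not needed. Points where $\rho$ vanishes, such as edges, are not covered.

By (1.1), no normalization of order $o(p)$ can distinguish $F^{\mathcal S}(x)$ from $F^{\mathbf S}(x)$. The difference anticipated in [20] appears at order $p$, where it is random.

**Theorem 2.** *Under conditions (1)–(3), let $E_1,\dots,E_q$ be distinct bulk points. The variables $\bar s^T(\mathbf S-E_a)^{-1}\bar s$ converge jointly to independent Cauchy variables with locations $1+E_a\Re\underline m(E_a)$ and scales $E_a\Im\underline m(E_a)$. Moreover,*
$$\big(D_n(E_1),\dots,D_n(E_q)\big)\Rightarrow(B_{E_1},\dots,B_{E_q}),$$
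*where the $B_x$ are independent Bernoulli variables with $P(B_x=1)=\xi(x)$.*

**Corollary 1.** *Under conditions (1)–(3), let $f$ be left-continuous and of bounded variation on $\mathbb R$. Suppose that the singular part of $df$ is carried by the bulk. Then*
$$\operatorname{tr}f(\mathbf S)-\operatorname{tr}f(\mathcal S)\Rightarrow\int\xi\,df+\sum_x\big(f(x+)-f(x)\big)\big(B_x-\xi(x)\big).$$

**Remark 2.** In this class, Pan's deterministic shift holds if and only if $f$ is continuous. For $T_n=I$, one has $\xi(x)=\pi^{-1}\arccos\frac{x+1-c}{2\sqrt x}$ in the bulk.

Finally, (1.5) shows that centering turns a bulk eigenvector through a non-vanishing angle. Its component in a fixed direction nevertheless keeps the same limit law.

**Theorem 3.** *In the setting of Theorem 1, let $v=v_n$ be non-random unit vectors with $E^{-1}v^TT|I+\underline m(E)T|^{-2}v\to\sigma^2$. Each of the sequences $(\sqrt n\,v^Tu_k)_k$ and $(\sqrt n\,v^T\tilde u_k)_k$ converges, jointly with (1.4), to an i.i.d. $N(0,\sigma^2)$ sequence independent of $(x,g)$.*

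**Remark 3.** The statements about $\mathbf S$ alone are universality results of a familiar kind. See [22, 27] for eigenvalues, [6] for fixed energies in the Wigner case, and [8, 11] for Gaussian eigenvector components. The variance $\sigma^2$ goes back to [17]. For minors, the bead process is studied in [13, 19] and eigenvector overlaps in [4]. Our contribution is the joint law with the sample mean, which is neither a fixed direction nor an independent observation.

The proof compares adding an observation with removing one. The coordinates of a new observation are Gaussian by the ordinary central limit theorem, as in Tao and Vu's work on the hard edge [26]. Exchangeability then makes those of an old observation Gaussian. Sign symmetry in the two eigenbases forces the coordinates of $\bar s$ to be rotation invariant, and the same two-sided structure identifies the eigenvalue process. Other characterizations of the sine process are given in [2, 7].

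Section 2 proves Theorem 1, Section 3 proves Theorem 2 and Corollary 1, and Section 4 proves Theorem 3. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. A dot denotes a complex derivative. Constants $C,c_0>0$ may change from line to line.

## 2. Proof of Theorem 1

### 2.1. Quadratic forms and resolvent estimates

After rescaling, assume $\|T\|\le1$. Fix a bulk point $E$ and define
$$\beta=E\underline m(E),\qquad\theta=E/|\beta|^2,\qquad\Pi=-(E+\beta T)^{-1},\qquad b(u)=-\Big(1-c\int\frac{t\,dH(t)}{E+ut}\Big)^{-1}.$$
Equation (1.2) says $b(\beta)=\beta$. Taking imaginary parts gives
$$c\int\frac{|\beta t|^2dH(t)}{|E+\beta t|^2}=1,\qquad\frac1n\Im\operatorname{tr}\Pi\to\pi\rho,\qquad\frac1n\Im\operatorname{tr}T\Pi\to\pi\rho\theta.\tag{2.1}$$
Since $\beta t/(E+\beta t)$ is not real for $t>0$,
$$\Re\dot b(\beta)=c\,\Re\int\Big(\frac{\beta t}{E+\beta t}\Big)^2dH(t)<1.\tag{2.2}$$

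**Lemma 1.** *Let $X$ be $X_1$ or the augmented vector $(X_1^T,1)^T$. Then $\mathbb EXX^T=I$ and, for complex $A$ and real non-zero $B\succeq0$,*
$$\mathbb E|X^TAX-\operatorname{tr}A|^2\le C\|A\|_2^2,\qquad P(X^TBX\le c_0\operatorname{tr}B)\le C\big(\|B\|/\operatorname{tr}B\big)^2.$$

*Proof.* The first bound follows by expanding the square. For the second, assume that $\|B\|=1$ and that $\tau=\operatorname{tr}B$ is large. Let $Y$ be the difference of two independent copies of $X$. The square of the probability is at most $P(|B^{1/2}Y|^2\le4c_0\tau)$.

Choose $L$ with $P(1/L\le|Y_1|\le L)>0$, and let $\mathcal I=\{i:1/L\le|Y_i|\le L\}$. By Hoeffding's inequality, $\sum_{i\in\mathcal I}B_{ii}\ge\tau/C$ outside an event of probability $Ce^{-\tau/C}$. Condition on everything except the signs of the $Y_i$, $i\in\mathcal I$. Then $|B^{1/2}Y|$ is a convex $L$-Lipschitz function of independent signs, with second moment at least $\tau/(CL^2)$. Such a function has sub-Gaussian deviations of order $L$ [25]. For small $c_0$ this gives the bound $Ce^{-\tau/C}$. ∎

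**Proposition 1.** *Let $E_n\to E$ be real and $G_K=(\mathbf S-E_n-iK/n)^{-1}$. Let $P_L$ be the spectral projection of $\mathbf S$ on $[E_n-L/n,E_n+L/n]$.*

(i) *For each sufficiently large fixed $K$ and all large $n$, there is an event $\mathcal G$ with $P(\mathcal G^c)\le CK^{-1/4}$ such that*
$$\mathbb E\big[|\operatorname{tr}B(G_K-\Pi)|^2;\mathcal G\big]\le CK^{-1/2}$$
*for all non-random $B\succeq0$ with $\operatorname{tr}B\le1$. The constants do not depend on $(E_n)$. The same holds for the augmented vectors, with $T\oplus1$ in place of $T$.*

*For each fixed $L$:*

(ii) $\max_i|P_LT^{1/2}e_i|\to0$ *in probability, where the $e_i$ are the coordinate vectors;*

(iii) $\|P_L(T-\theta)P_L\|\to0$ *in probability;*

(iv) $n^{-1}\sum_{j\le n}|P_Ls_j|^3=O_P(1)$.

Put $W_t=n^{-1}\sum_{j\le t}X_jX_j^T$, so that $\|W_n\|=O_P(1)$ by [28]. Changing $T^{1/2}$ by $n^{-10}$ in norm changes $G_K$ by $O_P(n^{-8})$. It also leaves the range of $P_L$ within $O_P(n^{-9})$ of the range of the new $P_{L+1}$. We may thus assume that $T$ is invertible while proving Proposition 1.

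### 2.2. Proof of Proposition 1(i) and (ii)

We add the observations one at a time and follow random characteristics. For the continuous version of this method, see [24].

*Notation.* Let $w\in\{0,iK\}$. For $r=\Im\zeta>0$ define
$$R_t(\zeta)=\Big(T^{1/2}W_tT^{1/2}-E_n-\frac{\zeta T+w(I-T)}n\Big)^{-1},\qquad A_t=T^{1/2}R_tT^{1/2},$$
$$\varphi_t=\frac1n\operatorname{tr}A_t,\qquad b_t=-\frac1{1+\varphi_t},\qquad f_t=1+\frac1nX_{t+1}^TA_tX_{t+1}.$$
When $w=iK$ we have $R_n(iK)=G_K$. Also
$$R_{t+1}=R_t-\frac{R_ts_{t+1}s_{t+1}^TR_t}{nf_t},\qquad\Im R_t\succeq\frac rnR_tTR_t^*.$$
Hence
$$\|A_t\|\le n/r,\qquad\|A_t\|_2^2\le n^2\Im\varphi_t/r,\qquad|\varphi_{t+1}-\varphi_t|\le1/r.\tag{2.3}$$

For real symmetric $B$ put
$$Q_t=\operatorname{tr}BR_t,\qquad N_t=\frac rn\|T^{1/2}R_tBR_tT^{1/2}\|_1.$$
Then $|\dot Q_t|\le N_t/r$ and $|\ddot Q_t|\le2N_t/r^2$. If $B\succeq0$, then $N_t\le\Im Q_t$. On a disc $|\zeta-a|\le\frac23\Im a$, each of $N_t$, $\Im\varphi_t$ and $\Im f_t$ varies by a bounded factor, by the resolvent identity and Harnack's inequality.

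We choose a small $\varepsilon$, depending on $E,c,H$, then a large $K$, and then let $n\to\infty$. Constants $C$ may depend on $\varepsilon$ but not on $K$. Define
$$p_t(\omega)=(n-t)\beta+\omega,\qquad d(t,\omega)=n-t+|\omega|,$$
$$U_t=\{iy+\omega':K\le y\le\varepsilon^2n,\ |\omega'|\le\varepsilon(n-t+y)\},\qquad U_t^\circ=U_t\cap\{|\omega|\le2\varepsilon^2n\}.$$
The set $U_t$ is convex and contains the $\varepsilon$-neighbourhood of $U_{t+1}$. On it, $d(t,\omega)\asymp\Im p_t(\omega)\asymp n-t+y$. We call $p_t(iy)$, $K\le y\le\varepsilon^2n$, the *axis points* at time $t$.

Let $\Omega_t$ be the event that $\Im f_t\ge c_1$ at all these points, where $c_1>0$ is a small constant. Starting from the sure event $\mathcal G_0$, define recursively
$$\Delta_t(\zeta)=1_{\mathcal G_t\cap\Omega_t}\big[Q_{t+1}(\zeta)-Q_t(\zeta+b_t(\zeta))\big],\qquad Y_t(\omega)=\sum_{l<t}\Delta_l(p_{l+1}(\omega)),$$
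$$\mathcal N_t^B=\max_{s\le t}\sup_{\omega\in U_s}\Big(d(s,\omega)^{1/4}|Y_s(\omega)|+d(s,\omega)^{5/4}|\dot Y_s(\omega)|\Big),$$
$$\mathcal G_{t+1}=\mathcal G_t\cap\Omega_t\cap\{\mathcal N_{t+1}^{T/n}\le1\}.$$
Here $B=T/n$ corresponds to $Q_t=\varphi_t$. The event $\mathcal G_t$ depends only on $X_1,\dots,X_t$. Write $\mathbb E_t$ for conditioning on these vectors.

*Step 1: a pathwise estimate.* We claim that on $\mathcal G_t$, for $\omega\in U_t^\circ$,
$$|b_t(p_t(\omega))-\beta|\le\varepsilon/2,\tag{2.4}$$
$$|Q_t(p_t(\omega))-\operatorname{tr}B\Pi|\le C\mathcal N_n^B\,d(t,\omega)^{-1/4}+\|B\|_1\big(C|\omega|/n+o(1)\big).\tag{2.5}$$
At $t=0$ this holds because $R_0(nu)=-(E+uT)^{-1}+o(1)$ and $b_0(nu)=b(u)+o(1)$, uniformly for $u$ near $\beta$.

Assume the claim at time $t-1$. Define a backward trajectory by
$$\zeta_t=p_t(\omega),\qquad\zeta_l=\zeta_{l+1}+b_l(\zeta_{l+1})=:p_l(\omega_l).$$
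Suppose that $|b_l(\zeta_{l+1})-\beta|\le\varepsilon$ for $s\le l<t$. Then $\omega_l\in U_l$ for these $l$, and $d(l,\omega_l)$ grows by at least $1-\varepsilon$ at each backward step. For $s\le j\le t$, summation by parts gives
$$\begin{aligned}Q_j(\zeta_j)-Q_s(\zeta_s)&=Y_j(\omega_j)-Y_s(\omega_s)+\sum_{l=s}^{j-1}\big[Y_l(\omega_l)-Y_l(\omega_{l+1})\big]\\&=O\big(\mathcal N_t^B\,d(j,\omega_j)^{-1/4}\big).\end{aligned}\tag{2.6}$$

By the induction hypothesis, the first velocity $b_{t-1}(\zeta_t)$ is within $\varepsilon/2+O(1/K)$ of $\beta$. By (2.3) and (2.6) for $\varphi$, each later velocity is within $O(K^{-1/4})$ of the first. So the supposition holds down to $s=0$.

Put $u=\zeta_0/n$, so that $|u-\beta|\le2\varepsilon$. By (2.6), the $l$th velocity is $b(u)+O(d(l,\omega_l)^{-1/4})+o(1)$. Summing over $l$,
$$u-\beta-\frac tn\big(b(u)-b(\beta)\big)=\frac\omega n+o(1).$$
By (2.2), for small $\varepsilon$ this implies $|u-\beta|\le C_0|\omega|/n+o(1)$, with $C_0$ independent of $\varepsilon$. Now (2.6) gives (2.5). Since $|\omega|\le2\varepsilon^2n$, it also gives (2.4).

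*Step 2: the random errors.* On $\mathcal G_t$, (2.4) shows that $\Im\varphi_t\asymp1$ on the axis. Apply Lemma 1 to $\Im A_t/n$ at axis points of geometrically increasing height, and use Harnack's inequality between them. On $\mathcal G_t$ we obtain
$$\mathbb E_t1_{\Omega_t^c}\le C(K+n-t)^{-2}.\tag{2.7}$$

Let $a$ be an axis point, $r=\Im a$ and $|\zeta-a|\le r/2$. Put $V=s_{t+1}^TR_tBR_ts_{t+1}/n$. Then $\mathbb E_tV=\dot Q_t$ and $\mathbb E_t|V|^2\le CN_t(a)^2/r^2$. On $\mathcal G_t$, Taylor's formula gives
$$\Delta_t=1_{\Omega_t}\big[b_t(V-\mathbb E_tV)-V(f_t^{-1}+b_t)\big]+O(N_t(a)/r^2).$$
Moreover, $\mathbb E_t1_{\Omega_t}|f_t^{-1}+b_t|^2\le C/r$ by Lemma 1 and (2.3). Therefore
$$\mathbb E_t|\Delta_t|^2\le\frac{C1_{\mathcal G_t}N_t(a)^2}{r^2},\qquad|\mathbb E_t\Delta_t|\le\frac{C1_{\mathcal G_t}N_t(a)}{r\sqrt{K+n-t}}.$$

Let $\Lambda_B$ be the supremum of $(\Im a)^{-1/8}\|1_{\mathcal G_t}N_t(a)\|_{L^2}$ over all times and axis points. It is finite for each $n$. Use Doob's inequality for the martingale part of $Y_s$ and the triangle inequality for its drift. This yields
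$$\Big\|\max_{s\le t}|Y_s(\omega')|\Big\|_{L^2}\le C\Lambda_B\,d(t,\omega)^{-3/8}\qquad\text{for }\omega\in U_t,\ |\omega'-\omega|\le\varepsilon d(t,\omega).$$

Consider the pairs $(t,\omega)$ with $d(t,\omega)\in[2^k,2^{k+1}]$. Split their $\omega$-values into $O(1)$ cells of diameter $\varepsilon2^{k-2}$. In each cell choose a pair with the largest $t$, and apply Cauchy's formula on the circle of radius $\varepsilon2^k$ about its $\omega$. Summing over $k$ gives
$$\|\mathcal N_n^B\|_{L^2}\le CK^{-1/8}\Lambda_B.\tag{2.8}$$

*Step 3: conclusion.* By (2.4), $\Lambda_{T/n}\le C$. Thus (2.7) and (2.8) give $P(\mathcal G_n^c)\le CK^{-1/4}$.

Let $B\succeq0$ with $\operatorname{tr}B\le1$. From $N_t\le\Im Q_t$, (2.5) and (2.8) we get $\Lambda_B\le C+CK^{-1/8}\Lambda_B$, so $\Lambda_B\le C$. Now (2.5) with $t=n$ and $\omega=w=iK$ proves (i).

For $K\ge L$ we have $P_L\preceq(2K/n)\Im G_K$. By (i),
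$$\mathbb E\Big[\sum_i|P_LT^{1/2}e_i|^4;\mathcal G_n\Big]\le CK^2/n.$$
Since $K$ is arbitrarily large, (ii) follows. ∎

### 2.3. Proof of Proposition 1(iii) and (iv)

We follow a product of two resolvents along the axis, in the spirit of [9]. Take $w=0$, so that $A_t=(W_t-E_nT^{-1}-\zeta/n)^{-1}$ is the resolvent of a real symmetric matrix. Let $B=(T-\theta)/n$ and $\Gamma=I-\theta T^{-1}$. Then $Q_t=n^{-1}\operatorname{tr}\Gamma A_t$ and $N_t=rn^{-2}\|A_t\Gamma A_t\|_1$. Define
$$Z_t=n^{-2}\operatorname{tr}(\Im A_t\,\Gamma\,\Im A_t\,\Gamma)=r^2n^{-4}\|A_t\Gamma A_t\|_2^2.$$
Let $\Lambda^2$ be the supremum of $(\Im a)^{3/4}\mathbb E[Z_t(a);\mathcal G_t]$ over times and axis points. We show that $\Lambda\to0$.

*Step 1: $Z$ controls $Q$.* Given an axis point $a$ of height $r$, take axis points $a_0=a,a_1,\dots,a_J$ above it. Their heights are $r_j=2^jr$, except that the list stops at the top of the axis. Split the spectrum of $n(W_t-E_nT^{-1})$ by cutting the distance from $\Re a$ at $r_0,\dots,r_{J-1}$. Call the resulting projections $\mathsf P_0,\dots,\mathsf P_J$.

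On $\mathcal G_t$ we have $\operatorname{rank}\mathsf P_j\le Cr_j$. This follows from $\Im\varphi_t(a_j)\le C$ for $j<J$, and from $r_J\asymp n$ for $j=J$. For $i\le j$, comparing $A_t(a)$ with $A_t(a_j)$ on these subspaces gives
$$\|\mathsf P_iA_t(a)\Gamma A_t(a)\mathsf P_j\|_1\le C\sqrt{r_i}\,\frac{r_j}{r_i}\|A_t(a_j)\Gamma A_t(a_j)\|_2=Cn^2\sqrt{Z_t(a_j)/r_i}.$$
Thus $N_t(a)\le C\sum_j\sqrt{rZ_t(a_j)}$, and so $\Lambda_B\le C\Lambda$.

By (2.1), $\Im\operatorname{tr}B\Pi\to0$. Set $\chi_t=|\Im Q_t(a-\beta)|+r|\dot Q_t(a-\beta)|$. From (2.5), (2.8) and Cauchy's estimate,
$$\|1_{\mathcal G_t}\chi_t\|_{L^2}\le C\Lambda r^{-1/4}+Cr/n+o(1).\tag{2.9}$$

*Step 2: $Q$ controls $Z$.* The point $a'=a-\beta$ is an axis point at time $t+1$. Write $A=A_t(a')$, $X=X_{t+1}$ and $F=A\Gamma(\Im A)\Gamma A/n^3$. Then $\|F\|_1\le Z_t(a')/\Im a'$. On $\mathcal G_t\cap\Omega_t$, the rank-one formula gives
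$$Z_{t+1}(a')\le Z_t(a')-2\Im\frac{X^TFX}{f_t(a')}+\frac C{n^4}\big(|X^TA\Gamma AX|^2+|X^TA^*\Gamma AX|^2\big).$$
By Lemma 1, the conditional mean of the last term is at most $C(\chi_t^2+Z_t(a))/r^2$.

In the middle term, replace $-1_{\Omega_t}/f_t$ by $\beta$. By (2.4), (2.7) and Lemma 1, this changes the conditional mean by at most $(2\varepsilon+CK^{-1/2})Z_t(a)/r$. Next, $Z_t$ is a positive combination of products of two Poisson kernels, so Taylor's formula gives
$$Z_t(a)=Z_t(a')+2\Im(\beta\operatorname{tr}F)+O(Z_t(a)/r^2).$$
For small $\varepsilon$ and large $K$ we conclude that
$$\mathbb E[Z_{t+1}(a');\mathcal G_{t+1}]\le\Big(1+\frac{\Im\beta}{2r}\Big)\mathbb E[Z_t(a);\mathcal G_t]+\frac C{r^2}\mathbb E[\chi_t^2;\mathcal G_t].$$

The height falls by $\Im\beta$ at each step. So the product of the prefactors between heights $r'$ and $r\le r'$ is at most $C(r'/r)^{1/2}$. Since $Z_0\le C/n$, (2.9) yields
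$$\mathbb E[Z_t(a);\mathcal G_t]\le C(nr)^{-1/2}+C\Lambda^2r^{-3/2}+o(1)/r.$$
Hence $\Lambda^2\le o(1)+CK^{-3/4}\Lambda^2$, and $\Lambda\to0$.

*Step 3: conclusion.* Let $A=A_n(iK)$ and $F_L=A^{-1}T^{1/2}P_L$. Inverting $\mathbf S$ on the range of $P_L$, we have
$$(W_n-E_nT^{-1})T^{1/2}P_L=W_nT^{1/2}\mathbf S^{-1}(\mathbf S-E_n)P_L.$$
So $\|F_L\|=O_P(1/n)$. Now $P_L(T-\theta)P_L=F_L^TA\Gamma AF_L$, while $1_{\mathcal G_n}\|A\Gamma A\|_2=o_P(n^2)$. Since $K$ is arbitrarily large, (iii) follows.

For (iv), let $A^{(j)}$ be the resolvent $A_n$ with $X_j$ omitted, and let $f^{(j)}=1+X_j^TA^{(j)}X_j/n$. Then
$$|P_Ls_j|^2\le\|F_L\|^2|AX_j|^2\le\frac{n^2\|F_L\|^2}{K\,\Im f^{(j)}(iK)}.$$
Let $\mathcal A_j$ be the event that $n^{-1}\Im\operatorname{tr}A^{(j)}(iy)\ge c_0$ for all $y\in[K,\varepsilon^2n]$. It is independent of $X_j$, and it contains $\mathcal G_n$ by (2.3) and (2.4). As $\Im f^{(j)}(iy)/y$ decreases in $y$, Lemma 1 gives
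$$P\big(1/\Im f^{(j)}(iK)>Cy/K,\ \mathcal A_j\big)\le Cy^{-2},\qquad K\le y\le\varepsilon^2n.$$
At $y=\varepsilon^2n$, the union of these events over $j$ has probability $O(1/n)$. Truncated at that level, the variables $1_{\mathcal A_j}/\Im f^{(j)}(iK)$ have bounded moments of order $3/2$. This proves (iv). ∎

### 2.4. Local limits and the coordinates of one observation

Fix finitely many distinct bulk points. Everything below is defined at each of them, and an *array* collects the variables from all of them.

Let $n'\in\{n,n+1\}$ and $S^{(m)}=n^{-1}\sum_{j\le n'-m}s_js_j^T$ for $m\ge0$. Up to a factor $1+O(1/n)$, each $S^{(m)}$ is a sample covariance matrix. So Proposition 1 applies to it, with constants independent of $m$. Write $x_k^{(m)}=n\rho(\lambda_k^{(m)}-E)$ for its rescaled eigenvalues, $u^{(m)}_k$ for its eigenvectors, and $G^{(m)}$ for its resolvent at $E+w/(n\rho)$, $w\in\mathbb C^+$.

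Say that random functions $F_n$ *have value $\gamma$ at infinity* if
$$\lim_{K\to\infty}\limsup_nP(|F_n(iK)-\gamma|>\delta)=0\qquad\text{for all }\delta>0.$$
Let $V=(s_{n'},\dots,s_{n'-m+1})$ and define
$$M^{(m)}=\frac{\operatorname{tr}G^{(m)}-\Re\operatorname{tr}\Pi}{n\rho},\qquad\Phi^{(m)}=\frac{I+V^TG^{(m)}V/n}{\rho\theta},\qquad\Psi^{(m)}=\frac{-I+V^TG^{(0)}V/n}{\rho E}.$$
Put $\kappa=h^2+\pi^2=(\rho^2\theta E)^{-1}$. The Woodbury and determinant formulas give
$$\Phi^{(m)}\Psi^{(m)}=-\kappa I,\qquad M^{(0)}=M^{(m)}-\frac d{dw}\log\det\Phi^{(m)}.\tag{2.10}$$
By Proposition 1(i) and Lemma 1, the three functions have values $i\pi$, $(-h+i\pi)I$ and $(h+i\pi)I$ at infinity. The weights in the spectral expansions of $\Phi^{(m)}$ and $\Psi^{(m)}$ come from the vectors
$$g_k^{(m)}=\theta^{-1/2}V^Tu_k^{(m)},\qquad(c_k^1,\dots,c_k^m)^T=E^{-1/2}V^Tu_k^{(0)}.$$

When $n'=n+1$, so that $S^{(1)}=\mathbf S$, we also track the two columns of $\mathsf Y=(\sqrt{n/E}\,\bar s,\sqrt n\,v)$. Here $v$ is any non-random unit vector, and we pass to a subsequence on which $v^T\Pi v$ converges. Put
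$$y_k=\mathsf Y^Tu_k^{(1)},\qquad y_k'=\mathsf Y^Tu_k^{(0)}.$$

The augmented sample covariance matrix is $\begin{pmatrix}\mathbf S&\bar s\\\bar s^T&1\end{pmatrix}$. With $G=(\mathbf S-z)^{-1}$, the last column of its resolvent is
$$\frac1{1-z-\bar s^TG\bar s}\begin{pmatrix}-G\bar s\\1\end{pmatrix}.$$
By Proposition 1(i), $\bar s^TG^{(1)}\bar s$ and $v^TG^{(1)}\bar s$ therefore have values $1+\beta$ and $0$ at infinity. With $\sigma^2$ as in Theorem 3, it follows that
$$(n\rho)^{-1}\mathsf Y^TG^{(1)}\mathsf Y\ \text{ has a diagonal value at infinity, with imaginary part }\pi\operatorname{diag}(1,\sigma^2).\tag{2.11}$$
The mixed form $(n\rho)^{-1}s_{n+1}^TG^{(1)}\mathsf Y$ has value zero at infinity, since its conditional second moment at $iK$ is $O_P(1/K)$.

*Passing to the limit.* By the value of $M^{(m)}$ at infinity and Stieltjes inversion, $K^{-1}\sum_k\delta_{x_k^{(m)}/K}$ tends vaguely in probability to Lebesgue measure as $n\to\infty$ and then $K\to\infty$. So the labelled points and the counts in bounded intervals are tight.

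Each function above is a block of a matrix function
$$F_n(w)=\text{real constant}+\sum_k\frac{a_ka_k^T}{x_k-w}$$
that has a value $\gamma$ at infinity. Such functions are tight for locally uniform convergence, and so are their weights. Pass to a subsequence along which all these objects converge jointly. Label the points from a real number that is almost surely not a point of any limiting configuration. We keep the same letters for the limits.

The measures in the Nevanlinna representations converge vaguely. A linear term in the limit is excluded because $F(iK)\to\gamma$ in probability. Thus $\Im F(w)=\sum_ka_ka_k^T\,\Im(x_k-w)^{-1}$, and
$$F(w)=\gamma+\lim_{K\to\infty}\sum_ka_ka_k^T\Big(\frac1{x_k-w}-\frac1{x_k-iK}\Big)\quad\text{in probability}.\tag{2.12}$$
In particular, $F$ is determined by its points and weights. In a Skorokhod representation, Vitali's theorem extends the convergence $F_n\to F$ to compact subsets of $\mathbb C\setminus\{x_k\}$.

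**Lemma 2.** *In the limit the following hold, where $y,y'$ are omitted if $n'=n$.*

(a) *Every configuration $x^{(m)}$ is simple.*

(b) *The array $(c_k^j)$ is i.i.d. $N(0,1)$ and independent of the array $(x^{(0)},y')$.*

(c) *The array $g^{(1)}$ is i.i.d. $N(0,1)$ and independent of the array $(x^{(1)},y)$.*

*Proof.* The columns of $V$ are independent of $s_1,\dots,s_{n'-m}$. Apply Lyapunov's theorem conditionally, using Proposition 1(ii). In the limit, the $m$ component arrays of $g^{(m)}$ are conditionally independent centered Gaussian arrays. Their common covariance $\mathcal T^{(m)}$ is a subsequential limit of $\theta^{-1}(u_k^{(m)})^TTu_l^{(m)}$. By Proposition 1(iii), the block of $\mathcal T^{(m)}$ at each single bulk point is the identity.

(a) Let $\phi$ be the last diagonal entry of $\Phi^{(m)}$, so that $M^{(m-1)}=M^{(m)}-\dot\phi/\phi$. The zeros and poles of $\phi$ are simple, and it has a pole at every point of $x^{(m)}$. So a point of multiplicity $d\ge2$ in $x^{(m-1)}$ has multiplicity $d+1$ in $x^{(m)}$. A multiple point in $[-K,K]$ would therefore force $\Im M^{(m)}(iK)\to\infty$ as $m\to\infty$. By Proposition 1(i), this has probability at most $CK^{-1/4}$. Let $K\to\infty$.

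(b) The law of $\Phi^{(m)}$, jointly with $M^{(m)}$ and over all the bulk points, is invariant under conjugation by a fixed orthogonal matrix. By (2.10), the same is true of $\Psi^{(m)}$, jointly with $M^{(0)}$. By (a), the residues of $\Psi^{(m)}$ determine each $(c_k^1,\dots,c_k^m)$ up to its independent random sign. Hence the sequence $(c^j)_{j\ge1}$ is *rotatable*: its law is invariant under orthogonal transformations of finitely many terms.

For finite $n$, condition on the unordered sample and the eigenbasis of $S^{(0)}$. Then $c^1,c^2,\dots$ are drawn without replacement from the empirical law $\nu_n$ of the $n'$ coordinate arrays. The variables $y'_k$ are measurable for this conditioning up to $O_P(n^{-1/2})$, since $\bar s$ omits only $s_{n+1}$. In the limit, the $c^j$ are therefore i.i.d. with a law $\nu$, given $(\nu,x^{(0)},y')$.

The eigenvalue equation reads
$$\frac1n\sum_{j\le n'}c_k^jc_l^j=\frac{\lambda_k^{(0)}}E\,\delta_{kl},$$
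and the left side is zero for indices at different bulk points. By Proposition 1(iv), the second-moment matrix of $\nu$ is the identity.

Freedman's theorem [15, Chapter 1] states that an infinite rotatable real sequence is a scale mixture of i.i.d. centered Gaussian sequences. Apply it to finite linear combinations $(\sum_k\alpha_kc^j_k)_j$. It follows that $\nu$ is almost surely the standard Gaussian product law, which proves (b).

(c) It remains to show that $\mathcal T^{(1)}_{kl}=0$ for $k,l$ at different bulk points. Adjoin one more observation. Parts (a) and (b) hold equally with $n'+1$ in place of $n'$, so it suffices to treat $\mathcal T^{(2)}$.

By (b), we may change the sign of $c^2$ at one bulk point without changing the joint law. By (2.12) and (2.10), this changes the sign of the off-diagonal entry of $\Phi^{(2)}$ at that point only, and leaves $x^{(2)}$ unchanged. Write $g_k^{(2)}=(g_{k1},g_{k2})$. Then $g_{k1}g_{k2}g_{l1}g_{l2}$ has a symmetric law. Its mean is $\mathbb E(\mathcal T_{kl}^{(2)})^2$, which must therefore vanish. ∎

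### 2.5. The coordinates of the sample mean

Take $n'=n+1$. Abbreviate $x=x^{(1)}$, $x'=x^{(0)}$, $g=g^{(1)}$, $c_k=c_k^1$, $\Phi=\Phi^{(1)}$ and $\Psi=\Psi^{(1)}$. By (2.10), $x'$ is the zero set of $\Phi$ and $x$ is the zero set of $\Psi$.

**Lemma 3.** *The vectors $y_k$, over all indices and bulk points, are independent $N(0,\operatorname{diag}(1,\sigma^2))$ vectors, independent of the array $x$.*

*Proof.* By Lemma 2(c) and sign symmetry, we may absorb the sign of $g_l$ into $y_l$ and assume $g_l>0$. Let $F$ and $F'$ be the limits of $\sum_l g_ly_l/(x_l-w)$ and $\sum_l c_ly_l'/(x_l'-w)$. The rank-one formula gives $F'=\sqrt\kappa\,F/\Phi$. Both functions have value zero at infinity.

Fix a bulk point and an index $k$, and let $\mu$ be the point of $x'$ in $(x_k,x_{k+1})$. It is determined by $(x',c)$. By Lemma 2(b) and sign symmetry, reversing the sign of $y'$ at $\mu$ preserves the law of $(x',c,y')$. By (2.12), this leaves $\Phi$ unchanged and reverses the polar part of $F'$ at $\mu$. So it replaces $F$ by
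$$F(w)-\frac{2F(\mu)}{\dot\Phi(\mu)}\,\frac{\Phi(w)}{w-\mu}.$$
Taking residues at $x_l$, we find that $(x,g,y)$ has the same law as $(x,g,\hat y)$, where
$$\hat y_l=y_l-\frac{2g_lF(\mu)}{(x_l-\mu)\dot\Phi(\mu)}.\tag{2.13}$$
The variables at the other bulk points are unchanged.

The pair $(g_k,g_{k+1})$ has a positive density on $(0,\infty)^2$ and is independent of $x$, $y$ and the other $g_l$. By (2.12), it enters $\Phi$ and $F$ only through their polar terms at $x_k$ and $x_{k+1}$. Thus (2.13) is continuous in this pair. It follows that $(x,y)$ and $(x,\hat y)$ have the same law for *every* fixed value $(g_k,g_{k+1})=\tau(\alpha_1,\alpha_2)$ with $\tau,\alpha_1,\alpha_2>0$.

Let $\tau\to\infty$. Then $\mu$ tends to the solution of $\alpha_1^2/(\mu-x_k)=\alpha_2^2/(x_{k+1}-\mu)$. Also $\dot\Phi(\mu)\asymp\tau^2$ and $F(\mu)=O(\tau)$. Hence $\hat y_l\to y_l$ for $l\ne k,k+1$. On the two remaining indices, (2.13) tends to the reflection along
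$$\Big(\frac{\alpha_1}{x_k-\mu},\frac{\alpha_2}{x_{k+1}-\mu}\Big),$$
which in the limit is parallel to $(-\alpha_2,\alpha_1)$.

These reflections and the sign changes generate all orthogonal transformations of finitely many indices. So $(y_k)$ is rotatable, conditionally on the array $x$ and on the $y$'s at the other bulk points. By the theorems of de Finetti and Freedman, it is conditionally i.i.d. $N(0,\Sigma)$ for a random matrix $\Sigma$. The law of large numbers gives
$$\sum_ky_ky_k^T\frac K{x_k^2+K^2}\to\pi\Sigma\quad\text{in probability as }K\to\infty.$$
By (2.11), $\Sigma=\operatorname{diag}(1,\sigma^2)$. ∎

### 2.6. Identification of the eigenvalue process

**Proposition 2.** *Let $h\in\mathbb R$, and let $x,x'$ be simple point processes on $\mathbb R$. Let $M$ be analytic on $\mathbb C^+$, with $\Im M(w)=\sum_k\Im(x_k-w)^{-1}$ and $M(iK)\to i\pi$ in probability. Let $M'$ be related to $x'$ in the same way. Let $(g_k)$ and $(c_k)$ be i.i.d. $N(0,1)$ sequences, with $g$ independent of $x$ and $c$ independent of $x'$. Put*
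$$\Xi=\sum_k\frac{g_k^2-1}{x_k-w},\qquad\Xi'=\sum_k\frac{c_k^2-1}{x'_k-w},\qquad\Phi=M-h+\Xi,\qquad\Psi=M'+h+\Xi'.$$
*If $\Phi\Psi=-(h^2+\pi^2)$ and $M'=M-\dot\Phi/\Phi$, then $x$ is the $\mathrm{Sine}_1$ process of intensity one. Moreover, $M(w)=\lim_L\sum_{|k|\le L}(x_k-w)^{-1}$.*

*Proof.* *Step 1: rigidity.* Let $\eta=\Im w\ge1$ and let $r\ge2$ be an even integer. We have $|M-M'|\le1/\eta$ and
$$\mathbb E(|\Xi|^{2r}\mid x)\le C_r(\Im M/\eta)^r,$$
and similarly for $\Xi'$. If $|M|$ is large, the product identity forces $|\Xi|\ge|M|/4$ or $|\Xi'|\ge|M'|/4$. Hence $P(|M|\ge A)\le C_rA^{-r}$. So all moments of $M$ and $M'$ are bounded uniformly in $w$.

Put $Z=M^2+\pi^2$ and $Z'=M'^2+\pi^2$. Expanding the product identity gives
$$Z+(M+h)\Xi+(M'-h)\Xi'=O(1/\eta)\quad\text{in every }L^r.$$
Multiply by $\bar Z|Z|^{r-2}$ and take expectations. The term with $\Xi$ vanishes. The term with $\Xi'$ would vanish if the multiplier were built from $Z'$, and $Z-Z'=O(1/\eta)$ in every $L^r$. Hölder's inequality therefore gives
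$$\|Z\|_{L^r}^r\le C_r\eta^{-1}\|Z\|_{L^r}^{r-1}+C_r\eta^{-3/2}\big(\|Z\|_{L^r}+\eta^{-1}\big)^{r-2}.$$
Since $|M+i\pi|\ge\pi$, it follows that $\|M(w)-i\pi\|_{L^r}\le C_r\eta^{-3/4}$.

Let $I$ be an interval of length $L\ge2$. Deform $I+i$ into the other three sides of a square. This gives $\int_I(M(u+i)-i\pi)\,du=O(L^{1/4})$ in $L^r$. Counts in unit intervals have bounded moments, so $\pi^{-1}\int_I\Im M(u+i)\,du$ differs from $\#(x\cap I)$ by $O(\log L)$ in $L^r$. Thus
$$\|\#(x\cap I)-L\|_{L^r}\le C_rL^{1/4}.\tag{2.14}$$
In particular, $x_k=k+O(|k|^{1/3})$ almost surely. The symmetric sum $\sum_k(x_k-w)^{-1}$ converges, has derivative $\dot M$, and tends to $i\pi$ at $i\infty$. So it equals $M$.

The same holds for $x'$, which is the zero set of $\Phi$ and interlaces $x$. Sums and products over configurations are now understood symmetrically.

*Step 2: conditional densities.* Fix $x$, and let $\mu$ be the zero of $\Phi$ in $(x_j,x_{j+1})$. Use $\mu$ as a coordinate in place of $g_j^2$. The Jacobian is $\partial g_j^2/\partial\mu=(\mu-x_j)\dot\Phi(\mu)$.

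Move $\mu$ to $\hat\mu$ in the same interval, keeping the other zeros fixed. This replaces $\Phi(w)$ by $\hat\Phi(w)=\Phi(w)(w-\hat\mu)/(w-\mu)$. Equivalently, it multiplies each $g_k^2$ by
$$t_k=\frac{x_k-\hat\mu}{x_k-\mu}.$$
For fixed $\mu,\hat\mu$ this is a non-random scaling with $\sum_k(t_k-1)^2<\infty$. By Kakutani's theorem on product measures, the ratio of the densities after and before the move is
$$\frac{\dot{\hat\Phi}(\hat\mu)}{\dot\Phi(\mu)}\prod_kt_k^{1/2}e^{-(t_k-1)g_k^2/2}=e^{h(\hat\mu-\mu)/2}\prod_{x'_i\ne\mu}\frac{|\hat\mu-x_i'|}{|\mu-x_i'|}\prod_kt_k^{-1/2}.$$
Here we used $\sum_kg_k^2/(x_k-\mu)=h$ and $\dot\Phi/\Phi=M-M'$. This identifies the conditional density of $\mu$ given all other points of $x$ and $x'$. It is an infinite version of the Dixon–Anderson density. The same calculation applies to a point of $x$, with $-h$ in place of $h$.

Let $(\omega_i)$ be the merged configuration. Put $\epsilon_i=1$ on $x'$ and $\epsilon_i=-1$ on $x$. Condition on the points outside a bounded interval and on the number inside. The ordered interior points then have a density proportional to
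$$\varpi(\omega)=e^{h\sum_i\epsilon_i\omega_i/2}\prod_{i<j}|\omega_i-\omega_j|^{a_{ij}},\qquad a_{ij}=\begin{cases}1,&\epsilon_i=\epsilon_j,\\-1/2,&\epsilon_i\ne\epsilon_j.\end{cases}$$
Only factors involving interior points are kept, and the infinite products are normalized at a reference configuration. Indeed, the conditional law divided by $\varpi$ has vanishing distributional derivatives on the open simplex, by the one-point formulas. It is therefore a multiple of Lebesgue measure.

*Step 3: translation invariance.* We use the two-sided deformation of Fröhlich and Pfister [12]. Let $\psi(u)$ equal $1$ for $|u|\le L$, equal $2-\log|u|/\log L$ for $L\le|u|\le L^2$, and vanish elsewhere. Fix $a\in\mathbb R$. For large $L$, the maps $\tau_\pm(u)=u\pm a\psi(u)$ are increasing.

Let $J_\pm$ be $\varpi(\tau_\pm\omega)/\varpi(\omega)$ times the Jacobian, for the interval $(-L^2,L^2)$. Then $\mathbb E[J_\pm F(\tau_\pm\omega)]=\mathbb EF(\omega)$ for bounded $F$. First-order terms cancel in $J_+J_-$, so
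$$|\log J_+J_-|\le Ca^2\sum_{i,j}\Big(\frac{\psi(\omega_i)-\psi(\omega_j)}{\omega_i-\omega_j}\Big)^2,$$
with derivatives on the diagonal.

Group the points by the dyadic size of $\max(|\omega_i|,L)$. Sizes $2^k\le2^l$ account for $O(2^{k+l})$ pairs. Their difference quotients are $O((1+l-k)2^{-l}/\log L)$, and vanish if $2^k>L^2$. The sum is therefore $O(1/\log L)$ almost surely, so $J_+J_-\to1$.

Since $\mathbb EJ_\pm=1$, Fatou's lemma gives $\mathbb E(\sqrt{J_+}-\sqrt{J_-})^2\to0$. Hence $J_+\to1$ in probability and then in $L^1$. For $F$ depending on a bounded window, this gives $\mathbb EF(\omega+a)=\mathbb EF(\omega)$. Thus $(x,x')$ is stationary, and each component has intensity one.

*Step 4: uniqueness.* We couple two solutions through common noise and compare their gaps, as is done for Dyson Brownian motion in [6].

Under the Palm law of $x$, the gaps are stationary under shifts of the index. By (2.14) and Hölder's inequality,
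$$\|x_k-x_0-k\|_{L^r}\le C_r|k|^{1/4}.\tag{2.15}$$
The same holds for $x'$. Matching each point with the next point of the other configuration is a translation-equivariant bijection. So taking the zero of $-h+\sum_lg_l^2/(x_l-w)$ in each $(x_k,x_{k+1})$ maps the gap law of $x$ to that of $x'$. The same operation with $+h$ maps it back.

Consider two solutions with the same $h$. The shift-invariant couplings of their gap laws form a compact convex set. Applying the two operations, with common Gaussian weights for the two solutions, defines an affine map of this set into itself. This map is continuous: the marginals are fixed, so measurable functions of either marginal and the weights can be approximated in $L^1$ by continuous ones, uniformly over couplings. A limit of Cesàro averages is therefore a fixed point.

Start from this fixed point and examine either operation. Let $x^0,x^1$ be the two inputs, $\delta=x^1-x^0$ and $x^\tau=x^0+\tau\delta$. Let $\mu_i^\tau$ be the zeros produced from $x^\tau$. Let $o_i^\tau$ be the unit vector proportional to $(g_k/(x_k^\tau-\mu_i^\tau))_k$. Subtracting the equations for two zeros shows that these vectors are orthogonal. Implicit differentiation, justified by $\delta_k=O(|k|^{1/3})$, gives
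$$\hat\delta_i:=\mu_i^1-\mu_i^0=\sum_kB_{ik}\delta_k,\qquad B_{ik}=\int_0^1o_i^\tau(k)^2\,d\tau>0.$$
The rows of $B$ sum to one. By Bessel's inequality, its columns sum to at most one.

Also $\|B_{ik}\|_{L^2}\le C(1+|i-k|)^{-2}$. To see this, bound the squared normalizing factor of $o_i^\tau$ below by
$$\frac{\sum_{l=i-9}^{i+10}g_l^2}{(x^\tau_{i+10}-x^\tau_{i-9})^2},$$
whose reciprocal is bounded in $L^2$. By (2.15), $|x_k^\tau-\mu_i^\tau|\ge|i-k|/2$ outside an event of probability $O(|i-k|^{-4})$. On that event use $o_i^\tau(k)^2\le1$.

Let $\bar\delta$ be the mean of $\delta_1,\dots,\delta_L$. Put
$$\mathcal E_L(\delta)=\sum_{k=1}^L(\delta_k-\bar\delta)^2,\qquad\mathcal D_i=\sum_kB_{ik}(\delta_k-\hat\delta_i)^2.$$
The row and column sums of $B$ give
$$\mathcal E_L(\hat\delta)\le\sum_{i=1}^L(\hat\delta_i-\bar\delta)^2\le\mathcal E_L(\delta)-\sum_{i=1}^L\mathcal D_i+\sum_{i=1}^L\sum_{k\notin[1,L]}B_{ik}(\delta_k-\bar\delta)^2.$$
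By (2.15) and the Cauchy–Schwarz inequality, the last sum has mean $O(L^{1/2}\log L)$.

Take expectations and add the inequalities for the two operations. The terms $\mathbb E\mathcal E_L$ cancel at the fixed point, leaving $L\,\mathbb E\mathcal D_0\le CL^{1/2}\log L$. So $\mathcal D_0=0$, and $\delta$ is constant. The two gap laws coincide, and hence so do the two stationary processes.

*Step 5: identification.* Take Gaussian entries, $T=I$ and $p=2n$. By Section 2.4, any subsequential limit at a bulk point satisfies the hypotheses of the proposition. Indeed, (2.12) takes the stated form because $\Xi(iK)$ has conditional variance $2\Im M(iK)/K\to0$, and likewise for $\Xi'$. By the formula in Remark 2, $h$ takes every real value as the bulk point varies. For this real Wishart ensemble, the rescaled eigenvalues at a fixed bulk point converge to $\mathrm{Sine}_1$ [14]. ∎

### 2.7. Completion of the proof

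Take $n'=n+1$. As in Step 5, Proposition 2 applies at each bulk point.

It still applies at one point after the probability is reweighted by a bounded non-negative function of $(x,g^2)$ at the others. Indeed, by (2.10), such a function is also a function of $(x',c^2)$ at those other points. So Lemma 2 preserves both independence hypotheses. The limits $x$ are therefore independent $\mathrm{Sine}_1$ processes. In particular, we may label them from the origin.

From now on let $g_k$ denote the first component of $y_k$. Lemma 3 gives the first two components of (1.4). At $z=E+w/(n\rho)$ put
$$\Psi_n(w)=\frac{\bar s^T(\mathbf S-z)^{-1}\bar s-1}{\rho E}=-\frac1{\rho E}\,\frac{\det(\mathcal S-z)}{\det(\mathbf S-z)}.\tag{2.16}$$
Its value at infinity is $h+i\pi$. By (2.12) and Proposition 2, it converges to the function $\Psi$ of (1.3), locally uniformly off the poles.

The limiting poles are simple and have non-zero weights. So in a bounded window, for large $n$, the rescaled eigenvalues of $\mathcal S$ are exactly the zeros of $\Psi_n$. They converge to the $\tilde x_k$. The vector $\tilde u_k$ is proportional to $(\mathbf S-\tilde\lambda_k)^{-1}\bar s$, so (1.5) follows from the convergence of $\dot\Psi_n$.

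For the deletion of an observation take $n'=n$, so that $S^{(0)}=\mathbf S$. Lemma 2(b) replaces Lemma 3 and $\Psi^{(1)}$ replaces $\Psi_n$, and the argument is the same. Every subsequence has a further subsequence with these limits, so Theorem 1 follows. ∎

## 3. Proof of Theorem 2 and Corollary 1

Almost surely $0$ is not a pole of $\Psi$. By Section 2.7, $\Psi_n(0)\Rightarrow\Psi(0)$, with independent limits at distinct bulk points.

The law of $\Psi(0)$ is an instance of the Cauchy law of Aizenman and Warzel [1]. For $t>0$, the function $\mathbb Ee^{it\Psi(w)}$ is analytic in $\mathbb C^+$. By stationarity it does not depend on $\Re w$, so it is constant. Letting $w\to i\infty$ and $w\to0$ gives
$$\mathbb Ee^{it\Psi(0)}=e^{ith-\pi t}.$$
With (2.16), this proves the first assertion.

When the determinant ratio in (2.16) is finite and non-zero at $z=E$, its sign is $(-1)^{D_n(E)}$. So $D_n(E)=1_{\{\Psi_n(0)>0\}}$ with probability tending to one. Finally,
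$$P(\Psi(0)>0)=\frac12+\frac1\pi\arctan\frac h\pi=\xi(E).$$
This proves Theorem 2.

For the corollary, interlacing gives
$$\operatorname{tr}f(\mathbf S)-\operatorname{tr}f(\mathcal S)=\int D_n\,df.$$
We split $df$ into its absolutely continuous, singular continuous and atomic parts.

By [20, (2.53)] and Vitali's theorem, $\bar s^T(\mathbf S-z)^{-1}\bar s-1\to z\underline m(z)$ in probability for each $z\in\mathbb C^+$. Hence
$$\int D_n(x)\,\Im\frac1{x-z}\,dx=\pi-\arg\big(\bar s^T(\mathbf S-z)^{-1}\bar s-1\big)\to\int\xi(x)\,\Im\frac1{x-z}\,dx.$$
Poisson kernels span a dense subspace of $L^1$, and $|D_n-\xi|\le1$. So the integral of $D_n-\xi$ against the absolutely continuous part tends to zero in probability.

For distinct bulk points $x,y$, Theorem 2 gives
$$\mathbb E\big[(D_n-\xi)(x)\,(D_n-\xi)(y)\big]\to0.$$
The singular continuous part has no atoms and is carried by the bulk. By dominated convergence, the integral of $D_n-\xi$ against it tends to zero in $L^2$.

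For finitely many atoms, apply Theorem 2. The remaining atoms contribute at most their total mass, which can be made arbitrarily small. ∎

## 4. Proof of Theorem 3

Write $y_l=(g_l,\upsilon_l)$. Lemma 3 shows that the limits $\upsilon_l$ of $\sqrt n\,v^Tu_l$ are i.i.d. $N(0,\sigma^2)$ and independent of $(x,g)$.

The off-diagonal entry of the function in (2.11) has value zero at infinity. By (2.12), it converges to $\sum_lg_l\upsilon_l/(x_l-w)$, since the subtracted series has conditional variance $O_P(1/K)$. As $\tilde u_k$ is proportional to $(\mathbf S-\tilde\lambda_k)^{-1}\bar s$, we obtain
$$\sqrt n\,v^T\tilde u_k\Rightarrow\pm\sum_lo_k(l)\upsilon_l,\qquad o_k(l)=\frac{g_l}{(x_l-\tilde x_k)\,\dot\Psi(\tilde x_k)^{1/2}},$$
with independent random signs. The $o_k$ are unit vectors, and for $j\ne k$,
$$\sum_l\frac{g_l^2}{(x_l-\tilde x_j)(x_l-\tilde x_k)}=\frac{\Psi(\tilde x_j)-\Psi(\tilde x_k)}{\tilde x_j-\tilde x_k}=0.$$
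Given $(x,g)$, the limits are therefore i.i.d. $N(0,\sigma^2)$. ∎
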